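# A Complete Calculus for Datalog Optimisations with Linear-Size MSO Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule engine that optimises a Datalog program has to translate proofs back to the original rules before it can explain its answers. Ivliev, Krötzsch and Marx proposed MSO interpretations for this task and asked which optimisations they can reverse. We answer this question for translations of linear size. Such a translation exists if and only if the optimisation factors, in a prescribed order, into six kinds of rewriting with decidable side conditions, where intermediate rules may be unsafe. In arbitrary order, these rewritings capture exactly the compositions of such translations. Moreover, every optimisation with a first-order inductive invariant is reversed by a single MSO interpretation, provided that its output may contain unused nodes. Without the size bound, the reversible optimisations are not closed under composition and form a $\Sigma^0_2$-complete set, so no effective calculus describes them exactly.

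## 1 Introduction

A Datalog engine justifies an answer by a proof tree. If the engine has replaced the user's program $\Pi_2$ by an optimised program $\Pi_1$, this tree refers to rules that the user has never seen. Ivliev, Krötzsch and Marx [14] study how to recover a proof over $\Pi_2$. They specify the recovery by interpretations in monadic second-order logic (MSO), show that these run in logarithmic space, and construct them by hand for several optimisations.

They leave open which optimisations can be reversed in this way. They ask for a characterisation in the style of Bojańczyk and Doumane [5], who generate the first-order tree functions from a few primitives. Decomposing the proof translation as a tree function does not suffice here, since every intermediate stage must be a program, obtained from its predecessor by a sound rewriting.

**Example 1.** Consider the left-linear definition of transitive closure:
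$$r(x,y)\leftarrow e(x,y)\qquad r(x,y)\leftarrow r(x,z),e(z,y).$$
Let $d(x,y,u)$ stand for the implication "if $r(u,x)$ then $r(u,y)$". This justifies the rules
$$\begin{aligned} r(x,y)&\leftarrow e(x,y) & r(x,y)&\leftarrow r(x,z),d(z,y,x)\\ d(x,y,u)&\leftarrow e(x,y) & d(x,y,u)&\leftarrow d(x,z,u),d(z,y,u).\end{aligned}$$
The rules for $d$ never inspect the third argument, so we can delete it. Merging $d$ with $r$ then gives the bushy program, whose recursive rule is $r(x,y)\leftarrow r(x,z),r(z,y)$.

We show that steps of this kind account for every linear-size MSO translation. Section 3 defines six rewritings, whose intermediate programs may have unsafe rules. Our results are as follows.

- An optimisation has an MSO proof transformation of linear size exactly if it is a sequence of these rewritings in a certain normal order (Theorem 1). Arbitrary sequences correspond to compositions of such transformations. Every sound optimisation of a frontier-guarded program has a normal sequence.
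- Any first-order inductive invariant for an optimisation yields an MSO interpretation that recovers proofs, if unused output nodes are allowed (Theorem 2). This covers all rewriting sequences.
- The class of all MSO-reversible optimisations is not closed under composition (Proposition 2) and not recursively enumerable (Theorem 3). An exact effective calculus therefore requires some restriction.

Earlier work gives proof translations for particular rewritings [14, 17], or characterises MSO tree transductions without regard to the validity of proofs [4]. The main work here is the converse direction: extracting a rewriting sequence from an arbitrary linear-size translation. The extra arguments that we introduce resemble history and prophecy variables [1], and the synthesised and inherited attributes of [4].

## 2 Preliminaries

**Programs and Proofs.** A *program* is a finite set of function-free rules $H\leftarrow B_1,\dots,B_n$. All programs under comparison share finite, disjoint sets of *input* and *output* predicates, which count as predicates of each of them. Input predicates do not occur in heads. The remaining predicates are *auxiliary*.

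We adjust the setting of [14] in two ways. First, rules need not be *safe*, that is, a head variable may be missing from the body. Second, all programs take their constants from a finite non-empty set $K$, whose elements may be named in formulae. We fix some $k_0\in K$.

A *proof tree* $T$ is a finite ordered tree labelled with facts. Each node is either a *database leaf*, carrying an input fact, or a *rule node*. A rule node also carries a rule, and its fact and those of its children form a ground instance of that rule. We write $\mathrm{leaves}(T)$ for the set of facts at database leaves. A *proof DAG* may in addition share nodes. We write $\Pi_1\sqsubseteq\Pi_2$ if, on every input database, $\Pi_2$ derives all output facts that $\Pi_1$ derives.

**Generic Proof Trees.** The *skeleton* of $T$ is obtained by erasing the arguments of all facts. A *slot* is a pair of a node and an argument position. The rules in a skeleton force some slots to be equal to each other or to elements of $K$. A proof tree is *generic* if it satisfies only the forced equalities. Every proof tree is the image of a generic one with the same skeleton, under a map on constants that fixes $K$.

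Let $C_v$ be the set of constants in the facts at $v$ and at its children. Forced equalities propagate only through rule instances. Hence every constant $c\notin K$ of a generic tree has the following property.

> **(G)** The nodes $v$ with $c\in C_v$ form a connected set. If $c$ occurs both inside and outside the subtree of a node $v$, then it occurs in the fact at $v$.

**MSO Proof Transformations.** We view $T$ as a structure over its nodes and constants, with relations for children, rules and arguments. A *$k$-dimensional MSO interpretation* has finitely many *components*. Its output nodes are the pairs of a component and a $k$-tuple of input nodes that satisfy a given MSO formula. Further formulae define their rules, children and arguments.

Such an interpretation is an *MSO proof transformation* from $\Pi_1$ to $\Pi_2$ [14] if it maps every proof tree $T$ over $\Pi_1$ for an output fact to a proof DAG over $\Pi_2$ and $\mathrm{leaves}(T)$ for the same fact. It has *linear size* if the number of output nodes is linearly bounded in the number of input nodes.

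As in [14], all nodes of a proof DAG are reachable from the root. In Sections 5 and 6 we also consider *loose* MSO proof transformations, which drop this requirement. Their outputs must still be acyclic and valid at every node, and the root is selected by a formula.

We use three standard facts.

- MSO formulae on trees are equivalent to deterministic bottom-up automata [22].
- The forced equality of slots is a transitive closure, so it is MSO-definable in the skeleton. On generic trees, all formulae can therefore be evaluated in the skeleton, with each constant outside $K$ represented by its first slot in preorder. The set of skeletons of proof trees is MSO-definable for the same reason.
- Suppose that an interpretation inspects only the skeleton and copies each argument from a slot or from $K$. If it is correct on generic trees, then it is correct on all their images.

## 3 A Calculus of Rewritings

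### 3.1 The Six Rewritings

Given a program $\Pi$ and a number $m$, a *sequent* is an expression $\langle F\Rightarrow H\rangle$. Here $H$ is an atom and $F$ is a list of at most $m$ atoms, all over the predicates of $\Pi$. We treat a sequent as an atom. Its fresh predicate records the predicates in $F$ and $H$, and its arguments are the concatenation of their arguments.

**Definition 1 (Rewritings).** A program $\Pi'$ arises from $\Pi$ by one of the following steps.

1. *Deduction.* Every rule of $\Pi'$ is a logical consequence of $\Pi$ over the predicates of $\Pi$.

2. *Tupling.* Let $p$ be fresh, and let $A_1,\dots,A_n$ be non-input atoms whose variables are among the distinct variables $\bar x$. Add $p(\bar x)\leftarrow A_1,\dots,A_n$ and all rules $A_i\leftarrow p(\bar x)$.

3. *Speculation.* Let $m$ bound the body lengths in $\Pi$. Add the finitely many most general rules of the forms
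$$\langle F\Rightarrow H\rangle\quad\text{if $H$ occurs in $F$, or $H\leftarrow F$ is in $\Pi$,}\tag{1}$$
$$\langle F\Rightarrow H\rangle\leftarrow\langle B_1,\dots,B_n\Rightarrow H\rangle,\langle F\Rightarrow B_1\rangle,\dots,\langle F\Rightarrow B_n\rangle\quad(0\le n\le m),\tag{2}$$
$$\langle{}\Rightarrow A\rangle\leftarrow A,\qquad\text{and}\qquad A\leftarrow\langle{}\Rightarrow A\rangle\ \text{ for non-input }A.\tag{3}$$

4. *Projection.* Select some argument positions of auxiliary predicates and delete them everywhere. In each rule, the selected positions of the *body* must hold pairwise distinct variables that occur in no unselected position of the rule.

5. *Parameter removal.* As for projection, with the condition imposed on the selected positions of the *head* instead.

6. *Merging.* In every proof tree over $\Pi'$ for an output fact $p(\bar a)$, the predicates at rule nodes can be changed, node by node, to give a proof tree over $\Pi$ for a fact $q(\bar a)$. Here either $q=p$, or $\Pi$ contains $p(\bar x)\leftarrow q(\bar x)$ with distinct variables $\bar x$.

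A rewriting sequence is *normal* if it consists of deductions, tuplings and speculations, followed by one parameter removal, one projection and one merging.

The last three steps may be trivial, so every single rewriting gives a normal sequence. Example 1 is also a normal sequence.

Each step adapts a known technique. Deduction is Sagiv's test for uniform containment [20], and tupling comes from unfold/fold transformation [18]. Speculation is a version, with several hypotheses, of a transformation by Eisner and Blatz [8]. Projection and parameter removal are the two forms of redundant argument filtering [16, 19]. Merging undoes the specialisation of predicates, as performed for example with tree automata [15].

### 3.2 Invariants

**Definition 2 (Invariant).** An *invariant* for $(\Pi_1,\Pi_2)$ assigns to each predicate $p$ of $\Pi_1$ a first-order formula $I_p(\bar x)$ over equality, $K$ and the predicates of $\Pi_2$. For input predicates, $I_p$ is $p(\bar x)$. The following must hold in every model of the rules of $\Pi_2$ in which the elements of $K$ are distinct:

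1. each rule of $\Pi_1$ is true when every predicate $p$ is replaced by $I_p$; and
2. $I_p(\bar x)$ implies $p(\bar x)$ for each output predicate $p$.

An invariant proves $\Pi_1\sqsubseteq\Pi_2$ by induction on proof trees. Invariants compose by substitution.

**Lemma 1.** If $\Pi'$ arises from $\Pi$ by a rewriting, then $(\Pi',\Pi)$ has an invariant. For deduction, tupling and speculation, it is quantifier-free. The side conditions of all six rewritings are decidable.

*Proof.* For the first three rewritings, interpret old predicates by themselves, a tupling predicate by $\bigwedge_i A_i$, and $\langle F\Rightarrow H\rangle$ by $\bigwedge F\to H$. For projection, quantify the deleted positions existentially. The side condition allows the witnesses for the body atoms to be combined into one assignment of the original rule. For parameter removal, quantify them universally. The side condition allows the selected head variables to take any values. Deduction is decided by treating the variables of a rule as new constants and deriving its head from its body. The other four conditions are syntactic.

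It remains to treat merging. For a proof tree $t$ over $\Pi'$ with non-input root $p(\bar a)$, let $S(t)$ be the set of all $q$ such that changing predicates turns $t$ into a proof tree over $\Pi$ for $q(\bar a)$. Let $\mathrm{pat}_{\bar a}(\bar x)$ be the conjunction of all equations $x_i=x_j$ and $x_i=k$, with $k\in K$, that are true of $\bar a$. For generic $t$, put
$$\chi_t(\bar x):=\mathrm{pat}_{\bar a}(\bar x)\wedge\bigwedge_\sigma\ \bigwedge_{q\in S(\sigma t)}\bigl(\mathrm{pat}_{\sigma\bar a}(\bar x)\to q(\bar x)\bigr).$$
Here $\sigma$ ranges over the maps that send the entries of $\bar a$ into $\bar a\cup K$, and fix $K$ and all other constants. There are finitely many formulae $\chi_t$. Let $I_p$ be the disjunction of those with root predicate $p$. Condition 2 of Definition 2 follows by taking the identity for $\sigma$.

For condition 1, let $\rho\in\Pi'$, and let $\mu$ be an assignment in a model that satisfies the input atoms of the body and formulae $\chi_{t_i}$ for the other body atoms. The patterns show that these atoms unify with the roots of disjoint copies of the $t_i$. The most general unifier gives a generic tree $t$ with root $p(\bar a)$. The instance $\mu\rho$ is an image of the root instance of $t$, so the head satisfies $\mathrm{pat}_{\bar a}$.

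Suppose that the head also satisfies $\mathrm{pat}_{\sigma\bar a}$, and let $q\in S(\sigma t)$. Then $\mu\rho$ is an image of the root instance of $\sigma t$. Up to renaming of constants, the subtrees below this root have the form $\sigma_it_i$, and the body atoms satisfy the corresponding patterns. The change of predicates that witnesses $q$ supplies a rule of $\Pi$ and predicates $q_i\in S(\sigma_it_i)$. The formulae $\chi_{t_i}$ make the premises of this rule true, so $q$ holds of the head. Hence the head satisfies $\chi_t$.

Finally, the root pattern of $t$ and the map $\sigma\mapsto S(\sigma t)$ take finitely many values, and they can be computed from $\rho$ and the same data for the $t_i$. Saturation finds all values that occur. This decides the merging condition, which only needs to be checked on generic trees. ∎

In particular, all rewritings are sound. If a sequence connects two equivalent programs, then all programs along it are equivalent.

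## 4 Completeness of the Calculus

We connect rewritings with MSO through a combinatorial condition. It says that a proof over $\Pi_2$ can be spread along the given proof tree with boundedly many constants at each node.

**Definition 3 (Layout).** Let $T$ be a generic proof tree over $\Pi_1$ for an output fact $f$. A *layout* assigns to each node $v$ a *bag* $B_v\supseteq K\cup C_v$ of constants from $T$ and $K$, such that the bags containing any given constant form a connected set. Its *width* is the largest size of a bag.

A ground instance of a rule of $\Pi_2$ is *local* if all its constants lie in one bag. The layout is *sufficient* if $f$ follows from $\mathrm{leaves}(T)$ by local instances. The pair $(\Pi_1,\Pi_2)$ has *bounded width* if, for some $w$, every such $T$ has a sufficient layout of width at most $w$.

**Theorem 1.** The following are equivalent for programs $\Pi_1$ and $\Pi_2$.

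- **(a)** There is an MSO proof transformation of linear size from $\Pi_1$ to $\Pi_2$.
- **(b)** There is a one-dimensional MSO proof transformation from $\Pi_1$ to $\Pi_2$.
- **(c)** $(\Pi_1,\Pi_2)$ has bounded width.
- **(d)** A normal rewriting sequence leads from $\Pi_2$ to $\Pi_1$.

Clearly (b) implies (a). We prove (a)⇒(c)⇒(b) in Section 4.1 and (c)⇔(d) in Section 4.2.

### 4.1 Layouts and MSO

The edge above a node $v$ of a generic tree has two *sides*: the subtree of $v$ and the rest. By (G), a constant that is neither in $K$ nor in the fact at $v$ occurs on only one side. We call it *private* to that side.

Suppose that every rule instance of some proof is *located* at a node of $T$. A constant *crosses* an edge if it is private to one side and is used by an instance located on the other.

**Lemma 2.** Suppose that $f$ has a proof over $\Pi_2$ and $\mathrm{leaves}(T)$, with constants from $T$ and $K$, which can be located so that at most $N$ constants cross each edge. Then $T$ has a sufficient layout whose width is bounded in terms of $N$, $K$ and $\Pi_1$.

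*Proof.* Start with $B_v=K\cup C_v$. For each instance and each constant $c\notin K$ in it, add $c$ to all bags on the shortest path from the location of the instance to the connected set $\{v\mid c\in C_v\}$. This gives a layout in which all the instances are local. The constant $c$ crosses every edge of such a path. Each bag therefore gains at most $N$ constants per incident edge. ∎

*Proof of (a)⇒(c).* We evaluate the transformation on generic trees, through their skeletons. We use the following result of Gallot, Lhote and Nguyễn [11, Theorem 1.3]: if an MSO formula has $O(n)$ satisfying tuples on ranked trees with $n$ nodes, then some MSO-definable map sends these tuples to nodes and has fibres of bounded size.

Locate the output nodes of each component by such a map, and number the members of each fibre lexicographically. Fix a component, a number within the fibre, an argument place in a rule instance, and a slot index $i$. Let $\varphi(u,u')$ say that this output node at $u$ has, in this place of its instance, a constant outside $K$ whose first slot is $(u',i)$. Then $\varphi$ defines a partial function from $u$ to $u'$. Let $s$ be the number of states of a deterministic automaton for $\varphi$.

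Fix an edge. Consider two satisfying pairs $(u_1,u_1')$ and $(u_2,u_2')$ with $u_1,u_2$ on one side and $u_1',u_2'$ on the other. If the automaton has the same state at the edge for both pairs, then it accepts $(u_1,u_2')$. Thus $u_1'=u_2'$. So $\varphi$ contributes at most $2s$ crossing constants. There are finitely many formulae $\varphi$, and Lemma 2 applies. ∎

*Proof of (c)⇒(b).* We encode a layout by finitely many labels, much as with the guidance systems of [6]. Take a sufficient layout of width at most $w$. Choose a proof DAG for $f$ that uses only local instances and has one node per fact.

Working down from the root, give each constant a *name* in $\{1,\dots,2w\}$, such that different constants in equal or adjacent bags have different names. Names at two nodes then denote the same constant exactly if they coincide and are present along the whole path between the nodes. Store each step of the DAG, that is, each rule instance or database fact, at one node whose bag contains its constants. Label each node with:

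- the names present there;
- the names of the constants in its slots and in $K$; and
- its stored steps, written with names.

These labels range over a fixed finite set.

A one-dimensional interpretation decodes the DAG from the labelled skeleton. It has one component for each possible step over names. It resolves a name by following it to the first slot, or element of $K$, that carries it. The $i$-th child of a step is the step that derives its $i$-th premise.

Call an arbitrary labelling *good* if it decodes to a proof DAG for $f$ over $\Pi_2$ and $\mathrm{leaves}(T)$. This is an MSO property of the labelled skeleton. Indeed, equality of constants is definable, and a set of output nodes is a tuple of sets of input nodes, so acyclicity and reachability are definable too.

Every skeleton of a proof of an output fact has a good labelling. The lexicographically least one, with nodes in preorder, is MSO-definable. Decoding it gives the required transformation. ∎

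### 4.2 Layouts and Rewritings

*Proof of (d)⇒(c).* Let $\Gamma$ be the program just before the parameter removal. By Lemma 1, $(\Gamma,\Pi_2)$ has a quantifier-free invariant $I$. We turn a generic proof tree $T$ for $f$ into a proof tree $T^+$ over $\Gamma$ in three stages.

1. Undo the merging by changing predicates. If necessary, add one step $p(\bar a)\leftarrow q(\bar a)$ above the root.
2. Undo the projection bottom-up. The selected body variables take their values from the children, and all other new variables take the value $k_0$.
3. Undo the parameter removal top-down. The selected head variables take their values from above, and all other new variables take the value $k_0$.

The side conditions make these assignments consistent.

Let $B_v$ consist of $K$ and the constants at $v$ and its children in $T^+$. The additional step, if there is one, fits into the bag of the old root. Each new argument lies in $K$ or is copied, through a chain of rule instances, from a slot of $T$. Together with (G), this shows that the bags form a layout. Its width is bounded in terms of $\Gamma$ and $K$.

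Let $M$ be the set of facts that follow from $\mathrm{leaves}(T)$ by local instances. The restriction of $M$ to any bag is a model of $\Pi_2$, and quantifier-free formulae have the same value in it as in $M$. By induction on $T^+$, the formula $I_q(\bar a)$ holds in $M$ for each fact $q(\bar a)$ of $T^+$. At the root, this gives $f\in M$. ∎

*Proof of (c)⇒(d).* Let $w$ bound the width. We begin by applying speculation to $\Pi_2$, with $m$ at least the number of facts over $w$ constants.

*Summaries.* Consider a generic $T$ with a sufficient layout of width at most $w$. By connectedness, the bag of a database leaf is contained in that of its parent, so we can ignore it.

Let $v$ be a rule node whose fact has arguments $\bar a_v$. Its *interface* $J_v$ is the intersection of $B_v$ with the bag of its parent. At the root, we put $J_v=K\cup\bar a_v$. We list the constants of $J_v\setminus(K\cup\bar a_v)$ without repetition in two tuples: $\bar b_v$ contains those that occur in the subtree of $v$, and $\bar c_v$ contains the others.

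Let $\Sigma_v$ be the set of ground sequents $\langle F\Rightarrow A\rangle$ over $J_v$ such that $A$ follows from $F$ and the database leaves below $v$, using instances local to bags in the subtree of $v$.

Take one variable for each position of $\bar a_v\bar b_v\bar c_v$. The *summary* of $v$ is the set of all sequents over these variables and $K$ that become members of $\Sigma_v$ when each variable is replaced by the constant in its position. We introduce a predicate $q_v$ for the conjunction of the summary by tupling. We use the same predicate whenever the summary and the lengths of the three tuples agree. Finitely many tuplings then suffice for all $T$ and $v$.

The fact $Q_v:=q_v(\bar a_v,\bar b_v,\bar c_v)$ and the set $\Sigma_v$ can now be derived from each other. For a database leaf $v$, let $Q_v$ be its fact.

*The extended program.* Let $\Gamma$ contain the following rules, for all $T$:

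- for each rule node $v$ with children $v_1,\dots,v_n$, the rule $Q_v\leftarrow Q_{v_1},\dots,Q_{v_n}$, with the constants outside $K$ read as variables;
- for the root $v$, with output predicate $p$, the rule $p(\bar x)\leftarrow q_v(\bar x)$.

Up to renaming of variables, $\Gamma$ is finite. We claim that it arises by deduction. The rules of the second kind follow from (3), because sufficiency puts $\langle{}\Rightarrow p(\bar x)\rangle$ into the summary of the root. For the first kind, we must derive each $\langle F\Rightarrow A\rangle\in\Sigma_v$ from the facts $Q_{v_i}$.

Let $N$ be the least set of facts that contains $F$ and the database leaves among the children of $v$, and is closed under

- instances local to $B_v$, and
- the sequents in $\Sigma_u$, read as ground rules, for each child $u$ that is a rule node.

All facts of $N$ are over $B_v$. We show that $A\in N$.

For each such child $u$, let $U_u$ be the union of the bags in its subtree. Let $N_u$ consist of the facts that follow, by instances local to these bags, from the leaves below $u$ and the members of $N$ over $J_u$. All facts of $N_u$ are over $U_u$. By the definition of $\Sigma_u$ and the choice of $m$, every member of $N_u$ over $J_u$ belongs to $N$.

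Connectedness gives $U_u\cap B_v=J_u$, and $U_u\cap U_{u'}\subseteq J_u\cap J_{u'}$ for $u\ne u'$. Hence, in $N^*:=N\cup\bigcup_uN_u$, the facts over $B_v$ are exactly those of $N$, and the facts over $U_u$ are exactly those of $N_u$. So $N^*$ is closed under all instances local to bags in the subtree of $v$. It also contains $F$ and all leaves below $v$. Therefore $A\in N^*$, and since $A$ is over $B_v$, we have $A\in N$.

We now derive $\langle F\Rightarrow A'\rangle$ for all $A'\in N$, by induction on the construction of $N$. If $A'\in F$, we use (1). Otherwise, $A'$ follows from earlier members of $N$ by a sequent that is already available: from (1) for a rule instance, from $Q_u$ for a member of $\Sigma_u$, or from (3) for a leaf. Rule (2) completes the step. This proves the claim.

*Removing the extra arguments.* In the rule for $v$, the entries of $\bar c_v$ are distinct variables. They do not occur in the subtree of $v$, so the rule contains them only in $\bar c$-positions. Parameter removal can therefore delete all $\bar c$-positions.

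Next, the entries of $\bar b_{v_i}$ occur in the subtree of $v_i$ but not in the fact at $v_i$. By (G), they occur nowhere outside that subtree. So the $\bar b$-positions of the body hold pairwise distinct variables, which the remaining rule contains only in $\bar b$-positions. Projection can therefore delete all $\bar b$-positions.

Changing the predicate at each rule node $v$ to $q_v$ now turns $T$ into a proof tree over the resulting program. The same change works for every image of $T$. Hence $\Pi_1$ arises from this program by merging. ∎

### 4.3 Consequences

Proof transformations are composed by unfolding each output DAG into a tree before passing it on. Applying Theorem 1 to each step gives the following.

**Corollary 1.** A rewriting sequence leads from $\Pi_2$ to $\Pi_1$ if and only if there are programs $\Pi_1=\Gamma_0,\dots,\Gamma_n=\Pi_2$ with a linear-size MSO proof transformation from each $\Gamma_i$ to $\Gamma_{i+1}$.

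A program is *frontier-guarded* if, in each rule with a non-ground head, one body atom contains all head variables. This includes all safe monadic programs. Containment in such programs is known to be decidable [7]. Our calculus derives every containment of this kind.

**Corollary 2.** If $\Pi_2$ is frontier-guarded, then (a)–(d) hold if and only if $\Pi_1\sqsubseteq\Pi_2$.

*Proof.* Assume containment, and let $T$ be generic. By induction, every fact that $\Pi_2$ derives from $\mathrm{leaves}(T)$ has all its constants outside $K$ in a single database leaf. Locate the fact at such a leaf, or at the root if it has no such constants.

Number these facts by $\nu$ in an order of derivation. For each non-input fact $A$, fix a rule that derives it from earlier facts. Among the instances of this rule with head $A$ and derivable premises $A_1,\dots,A_n$, choose the one of least weight $\sum_i2^{n\nu(A_i)+i}$. Its premises precede $A$, so the chosen instances form a proof. Locate each instance with its head.

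Fix the edge above a node $v$, one of its sides $Z$, and a chosen instance located on the other side. Let $X$ be the set of variables whose values are private to $Z$. No head variable is in $X$. In the body atoms that meet $X$, all other variables have values in $K$ or in the fact at $v$. There are boundedly many choices for the rule, the set $X$ and these values.

Two instances that agree on these choices can exchange their values on $X$. By minimality, the atoms that meet $X$ contribute the same weight to both. This weight determines those premises, so the two instances agree on $X$. Hence boundedly many constants cross the edge, and Lemma 2 gives (c). The converse is soundness. ∎

**Proposition 1.** Speculation cannot be omitted from the calculus.

*Proof.* Each of the other five rewritings can be undone on proof trees with at most linear growth in height. For deduction, replace each rule by a fixed derivation of it. For tupling, a proof of $p(\bar a)$ yields, by induction, proofs of its conjuncts of no greater height. The remaining steps keep the shape, apart from one possible step at the root.

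In Example 1, however, a path with $n$ edges has a bushy proof of height $O(\log n)$, whereas its left-linear proof has height at least $n$. ∎

## 5 From Invariants to Proof Transformations

Unfolding can cause exponential growth at each stage of a composition, so Corollary 1 does not by itself give an efficient translation. We now construct one directly from any invariant. This also applies to optimisations for which no rewriting sequence is at hand. For magic sets [3], for example, it suffices to interpret the adorned predicates by their originals and the magic predicates by *true*.

**Theorem 2.** If $(\Pi_1,\Pi_2)$ has an invariant, then there is a loose MSO proof transformation from $\Pi_1$ to $\Pi_2$. Its dimension is the maximum of $1$ and the predicate arities in $\Pi_2$, and it is computable in logarithmic space. In particular, this holds whenever a rewriting sequence leads from $\Pi_2$ to $\Pi_1$.

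The proof combines the negative translation, used as by Friedman [10], with the evaluation of $\lambda$-terms in finite models [12]. Afshari, Hetzl and Leigh [2] give a related higher-order account of Herbrand's theorem.

*Proof.* Let $\mathcal H$ consist of the rules of $\Pi_2$, the reflexivity and substitution axioms for equality, and the axioms $k=k'\to\bot$ for distinct $k,k'\in K$. Each has the form $\forall\bar x(B_1\to\dots\to B_n\to H)$. From now on, equality is an ordinary predicate.

Write all formulae with $\to$, $\forall$ and $\bot$. Let $\varphi^*$ arise from $\varphi$ by replacing each atom $A$ other than $\bot$ by $(A\to\bot)\to\bot$. By the Gödel–Gentzen theorem, if $\mathcal H\models\varphi$, then $\varphi^*$ follows from $\mathcal H^*$ in minimal logic, where $\bot$ is an ordinary atom [23, Section 2.3]. Each axiom in $\mathcal H$ proves its own translation. We can therefore fix the following natural deduction proofs from $\mathcal H$ in minimal logic:

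- for each rule $\rho\in\Pi_1$, a proof $M_\rho$ of the translation of condition 1 of Definition 2;
- for each output predicate $p$, a proof $M_p$ of the translation of condition 2.

Any free individual variables in these proofs are replaced by $k_0$.

*Extracting a Datalog proof.* These proofs are simply typed $\lambda$-terms. Individuals have type $\iota$, and proofs of atoms, including $\bot$, have type $o$. Implications become function types, and $\forall x\,\varphi$ has type $\iota\to\tau$ if $\varphi$ has type $\tau$. An axiom of $\mathcal H$ is a constant of type $\iota^\ell\to o^n\to o$. Under this correspondence, $\beta$-reduction turns a proof into a proof of the same formula [23].

Let $T$ be a generic proof tree for $f=p(\bar a)$. We add the assumption $f\to\bot$, written $\mathsf{exit}$, and each $e(\bar c)\in\mathrm{leaves}(T)$, written as the term $e\,\bar c$ of type $o$. Put $M(v):=\lambda z.\,z\,(e\,\bar c)$ for a database leaf. For a rule node at which the variables of $\rho$ have the values $\bar c$, put
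$$M(v):=M_\rho\;\bar c\;M(v_1)\cdots M(v_n).$$
Then $M_T:=M_p\,\bar a\,M(\mathrm{root})\,\mathsf{exit}$ is a proof of $\bot$.

All constants in $M_T$ take only arguments of base type. Its normal form is therefore a tree of fully applied constants, that is, a ground derivation $P(T)$ of $\bot$ from the axioms and assumptions. Every equation in $P(T)$ has the form $c=c$. So the last step is $\mathsf{exit}$, and $f$ occurs in $P(T)$. For the same reason, each substitution step merely repeats one of its premises.

Consequently, the first occurrence in postorder of a non-input fact of $\Pi_2$ is derived by a rule of $\Pi_2$. Call the instance used there the *first instance* of the fact. Let $G(T)$ have one node for each member of $\mathrm{leaves}(T)$, and one for each non-input fact of $\Pi_2$ in $P(T)$, justified by its first instance. The premises of a first instance occur earlier in postorder. Hence $G(T)$ is acyclic and valid at every node. Its root is $f$.

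*Definability.* Fix a rule $r\in\Pi_2$ and values $\bar c$ for its variables, given by slots of $T$ or elements of $K$. We show that "$r[\bar c]$ is a first instance" is MSO-definable in the skeleton.

The *colour* of a constant is the set of variables of $r$ and elements of $K$ that denote it. There are finitely many colours. Whether a step of $P(T)$ derives the head of $r[\bar c]$ depends only on its axiom and the colours of its arguments. So does whether the step is $r[\bar c]$ itself.

A bottom-up automaton with states *absent*, *yes* and *no* thus checks the property on $P(T)$. It passes on the first state other than *absent* among the children. If there is none, it inspects the current step.

Interpret $\iota$ by the set of colours, $o$ by the set of states, and function types by full function spaces. Interpret individuals by their colours and the other constants by the transitions of the automaton. Values in this model are invariant under $\beta$-reduction, so the value of $M_T$ is the state reached on $P(T)$.

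The value of $M(v)$ lies in a finite set that depends only on the predicate at $v$. It is determined by the rule at $v$, the colours of $C_v\cup K$, and the values at the children. Hence a finite automaton on the coloured skeleton of $T$ computes the value of $M_T$. The colouring is MSO-definable from the slots for $\bar c$, which proves definability.

Finally, represent a fact by the nodes of the first slots of its arguments, padded with the root. The component records its predicate, the slot indices and any arguments from $K$. The formulae for first instances then define $G(T)$. A fixed MSO formula can be evaluated on trees in logarithmic space [9], so iterating over all tuples computes $G(T)$ within this bound, as in [14]. ∎

## 6 Limits of Any Calculus

Let $\Lambda$ be a finite non-empty alphabet of unary input predicates, and let $\mathsf{goal}$ be the only output predicate. The program $\Pi_{\mathrm{path}}$ has the following rules, for all $\sigma\in\Lambda$:
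$$\begin{aligned}r(x)&\leftarrow\mathsf{first}(x),\sigma(x)\\ r(y)&\leftarrow r(x),\mathsf{next}(x,y),\sigma(y)\\ \mathsf{goal}&\leftarrow r(x),\mathsf{next}(x,y),\mathsf{last}(y).\end{aligned}$$
Its generic proofs of $\mathsf{goal}$ correspond to words $w\in\Lambda^+$, and MSO on these trees translates to MSO on words. For $|w|=n$, the leaves form a database $D_w$. This is a path $0,\dots,n$ that carries the letters of $w$, followed by $\mathsf{last}$.

Let $\Delta$ be a set of rules for new auxiliary predicates, including a nullary predicate $\mathsf{ok}$. We obtain $\Pi[\Delta]$ from $\Pi_{\mathrm{path}}$ by adding $\Delta$ and inserting $\mathsf{ok}$ into the body of the goal rule. If $\Delta$ derives $\mathsf{ok}$ on every $D_w$, then $\Pi[\Delta]$ is equivalent to $\Pi_{\mathrm{path}}$. This holds whenever $\Delta$ contains the following set $\mathrm{Mid}$:
$$\begin{aligned}m(x,y,x)&\leftarrow\mathsf{next}(x,y)\\ m(x,y,z)&\leftarrow\mathsf{next}(x,z),\mathsf{next}(z,y)\\ m(x,y,z)&\leftarrow\mathsf{next}(x,x'),\mathsf{next}(y',y),m(x',y',z),m(x,y',u),m(x',y,u')\\ \mathsf{ok}&\leftarrow\mathsf{first}(x),\mathsf{last}(y),m(x,y,z).\end{aligned}$$
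On $D_w$, these rules derive $m(i,j,l)$ exactly if $i<j$ and $l=\lfloor(i+j)/2\rfloor$.

**Lemma 3.** Let $\Delta\supseteq\mathrm{Mid}$ have no further rules for $m$. Suppose that, for infinitely many $w$, only the last rule of $\mathrm{Mid}$ derives $\mathsf{ok}$ on $D_w$. Then there is no MSO proof transformation from $\Pi_{\mathrm{path}}$ to $\Pi[\Delta]$, not even a loose one.

*Proof.* Suppose there is one. Consider the words on which it proves the premise $\mathsf{ok}$ of the root by that rule, and mark the value of $z$ in each. The marked words form an infinite regular language in which the mark is always at position $\lfloor n/2\rfloor$. Inserting two further copies of a pumpable factor before the mark gives a contradiction. ∎

**Proposition 2.** There are safe, equivalent programs $\Pi_1,\Pi_2,\Pi_3$ with MSO proof transformations from $\Pi_1$ to $\Pi_2$ and from $\Pi_2$ to $\Pi_3$, but not even a loose one from $\Pi_1$ to $\Pi_3$.

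*Proof.* Let $\Pi_1=\Pi_{\mathrm{path}}$ and $\Pi_3=\Pi[\mathrm{Mid}]$. Obtain $\Pi_2$ from $\Pi_3$ by projecting away the third position of $m$. Theorem 1 gives the second transformation, and Lemma 3 excludes the third.

On $D_w$, each fact $m(i,j)$ with $i<j$ has exactly one justification in $\Pi_2$, which is definable from $i$ and $j$. For $n\ge3$, the proof of $m(0,n)$ uses all these facts except $m(0,1)$ and $m(n-1,n)$. For $n\le2$, it uses only $m(0,n)$. This defines the first transformation in dimension two. ∎

By Theorem 2 and the composition of invariants, this pair $(\Pi_1,\Pi_2)$ has no invariant. So the converse of Theorem 2 fails. The order of the steps in Theorem 1 matters as well.

**Example 2.** Let $\Delta$ consist of
$$\begin{aligned}p(y,u)&\leftarrow\mathsf{first}(y)& t(x)&\leftarrow\mathsf{first}(x),q(x)\\ p(y,u)&\leftarrow p(x,u),\mathsf{next}(x,y)& t(y)&\leftarrow t(x),\mathsf{next}(x,y),q(y)\\ q(u)&\leftarrow p(y,u),\mathsf{last}(y)& \mathsf{ok}&\leftarrow t(x),\mathsf{last}(x).\end{aligned}$$
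Removing the last parameter of $p$ and of $q$ makes $\Pi[\Delta]$ frontier-guarded. By Corollary 2, a rewriting sequence thus leads from $\Pi[\Delta]$ to $\Pi_{\mathrm{path}}$. No normal sequence does, since every proof of $\mathsf{ok}$ on $D_w$ contains all $(n+1)^2$ facts $p(i,j)$.

**Theorem 3.** The following hold, with hardness already for safe, equivalent programs.

1. The existence of an MSO proof transformation from $\Pi_1$ to $\Pi_2$ is $\Sigma^0_2$-complete. This remains true for loose transformations and for each fixed dimension $k\ge2$.
2. The existence of a linear-size MSO proof transformation, of a rewriting sequence, and of an invariant are each $\Sigma^0_1$-complete.

*Proof.* (1) Correctness of a given interpretation on a given proof tree is decidable. This places the problem in $\Sigma^0_2$.

For hardness, consider a deterministic one-way automaton $\mathcal A$ with two heads and end marker $\mathsf{last}$. In each step, it accepts, rejects, or changes state and advances at least one head, never past the end marker. By comparing successive configurations, such automata recognise the halting computations of a given deterministic Turing machine [13]. Whether a Turing machine halts on only finitely many inputs is $\Sigma^0_2$-complete [21]. Hence finiteness of $L(\mathcal A)$ is $\Sigma^0_2$-hard.

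Let $\Delta$ contain $\mathrm{Mid}$. For each state $q$ and all $\sigma,\sigma'\in\Lambda\cup\{\mathsf{last}\}$, add the rule
$$c_q(x,y)\leftarrow\sigma(x),\sigma'(y),E,$$
where $E$ depends on the transition.

- For rejection, $E$ is empty.
- For a move to state $q'$, it consists of $c_{q'}$ at the new head positions and the $\mathsf{next}$ atoms that describe the move.
- For acceptance, it is $\mathsf{first}(z),c_{q_0}(z,z)$, where $q_0$ is the initial state.

Let $C(x,y)$ be the list of all atoms $c_q(x,y)$. We complete $\Delta$ with a sweep over all pairs of positions:
$$\begin{aligned}s(x,y)&\leftarrow\mathsf{first}(x),\mathsf{first}(y),C(x,y)\\ s(x,y')&\leftarrow s(x,y),\mathsf{next}(y,y'),C(x,y')\\ s(x',y')&\leftarrow s(x,y),\mathsf{last}(y),\mathsf{next}(x,x'),\mathsf{first}(y'),C(x',y')\\ \mathsf{ok}&\leftarrow s(x,y),\mathsf{last}(x),\mathsf{last}(y).\end{aligned}$$

On $D_w$, each fact $c_q(i,j)$ is the head of exactly one instance whose input premises hold. Following these instances simulates $\mathcal A$ and restarts it upon acceptance.

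If $w\notin L(\mathcal A)$, every such simulation rejects after at most one restart. The instances for all $c_q(i,j)$, together with the sweep, then form a proof DAG for $\mathsf{ok}$ in which every node is used. A fixed two-dimensional interpretation defines this DAG. If $L(\mathcal A)$ is finite, additional components supply fixed proofs for its finitely many words. We obtain an MSO proof transformation from $\Pi_{\mathrm{path}}$ to $\Pi[\Delta]$.

If $w\in L(\mathcal A)$, the simulation from $c_{q_0}(0,0)$ is cyclic. This fact then has no proof, so $\mathsf{ok}$ requires $\mathrm{Mid}$. For infinite $L(\mathcal A)$, Lemma 3 excludes even a loose transformation.

(2) Membership follows from Theorem 1, Lemma 1 and the completeness of first-order logic.

For hardness, take a two-counter machine that starts with empty counters. Let $\Delta$ contain $\mathrm{Mid}$ and rules that derive its reachable configurations $h_q(x,y)$, starting from $h_{q_0}(x,x)\leftarrow\mathsf{first}(x)$. These rules use $\mathsf{next}$ for increments and decrements, and $\mathsf{first}$ for zero tests. Add $\mathsf{ok}\leftarrow h_{\mathrm{halt}}(x,y)$.

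Suppose that the machine halts and that its counters never exceed $N$. Add the positions $0,\dots,\min(N,n)$ to every bag $K\cup C_v$. For $n\ge N$ the halting computation is local, and for $n<N$ every instance is local. So the pair has bounded width, and all three properties hold. If the machine does not halt, Lemma 3 and Theorem 2 exclude an invariant, and hence all three properties. ∎

A calculus with decidable steps generates a recursively enumerable set of program pairs. By Theorem 3, no such calculus generates exactly the pairs that have an MSO proof transformation.

## 7 Conclusions and Outlook

The question of Ivliev, Krötzsch and Marx has an exact answer for translations of linear size. The reversible optimisations are the normal sequences of six rewritings, or equivalently the pairs of bounded width. Arbitrary sequences give their closure under composition. For these, and for all optimisations with a first-order invariant, one loose MSO transformation recovers proofs in logarithmic space. For unrestricted MSO transformations, no effective calculus is both sound and complete.

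Three questions remain open. We do not know whether every optimisation with a first-order invariant is a rewriting sequence, nor whether the unused nodes in Theorem 2 can always be avoided. We have also made no attempt to keep formulae and intermediate programs small. Good bounds for the invariants that occur in practice would let an engine generate its explanation procedure from the correctness proofs of its optimisations.
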